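# Network Autoregressions with More Layers than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the spillover effect of each layer in a multilayer network autoregression with $N$ nodes, $T$ periods and $m$ layers. Least squares requires $m\le NT$, and existing remedies restrict the coefficients to be sparse or to lie in the span of a few factor loadings. We show that neither restriction is needed when links are exchangeable. A single regression across links gives asymptotically normal estimates, with feasible standard errors, for a number of layers of order $N^2T$. This is the largest order at which all effects can be identified. Links may be non-Gaussian, sparse, and arbitrarily dependent across layers and time, and node shocks need no model. The standard error matches the information bound up to an observable factor. The result extends to layers that load on latent network factors. The panel may have fixed length or grow like a small power of $N$.

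## 1. Introduction

Economic agents are connected in many ways at once, and the first question asked of a multilayer network is which connections transmit shocks. Given outcomes $y_t$ on $N$ nodes and adjacency matrices $W_{1,t},\dots,W_{m,t}$, the natural model is

$$
y_t=b_1W_{1,t}y_{t-1}+\dots+b_mW_{m,t}y_{t-1}+\rho y_{t-1}+\nu_t,\qquad t=1,\dots,T. \tag{1.1}
$$

Barigozzi, Cavaliere and Moramarco (2022), henceforth BCM, point out that $m$ can run into the thousands, which puts least squares out of reach. Their factor network autoregression (FNAR) replaces the layers by $r$ network factors with loadings $U$. The layer effects they report, $\widehat U(\widehat U'\widehat U)^{-1}\widehat\beta$, lie in an $r$-dimensional space by construction, so they cannot single out a layer that matters on its own. Penalized methods can do so, provided that nearly all other coefficients are negligible.

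In this paper, we estimate the coefficients of (1.1) with neither restriction. We show that the number of layers that can be handled is set by the number of *link* observations, $N(N-1)T$, and not by the number of outcomes, $NT$.

The estimator is simple. Let $x_t$ be the residual from the cross-sectional regression of $y_t$ on a constant and all earlier outcomes. We regress the products $Nx_{it}x_{j,t-1}/\|x_{t-1}\|^2$ on the $m$ weights of link $(i,j)$, pooling links and periods. There is no penalty and no iteration, and neither $\rho$ nor any node factor is estimated.

In terms of theory, we first prove that the studentized estimate of a contrast $a'b$ is asymptotically standard normal. The number of layers does not appear in the conditions. For layers with spectral norm of order one, the rate is $\sqrt{NT}$ even when $m$ is a fixed fraction of $N^2T$. Second, we prove a matching lower bound. Third, we allow the layers to load on latent network factors that are not exchangeable.

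Two facts drive the proof. The least squares weights for $a'b$ form a single network $Z$, and $a'b$ is *exactly* the inner product of $Z$ with the aggregate network $\sum_kb_kW_k$. Permuting links moves the two networks together. The $m$-layer problem is therefore a two-network problem, and no $m\times m$ covariance matrix has to be estimated well. What remains is feedback: persistent links shape the lagged outcomes that they multiply. The residuals $x_t$ remove this feedback through an exact martingale for Gaussian links. We show that the same holds for randomly permuted links, up to an error smaller than the standard error.

The results have limits. Directed links, or their idiosyncratic parts, must be exchangeable, which excludes reciprocity in those parts. The panel must be short relative to $N$, so the 24-country application of BCM is not covered.

Section 2 reviews the literature. Sections 3 and 4 give the model and the estimator. Section 5 contains the assumptions and results, and Section 6 concludes. All proofs are in Appendices A and B.

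**Notation.** The vector of ones is $\iota$, and $M_0=I-\iota\iota'/N$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. A *link* is an ordered pair $e=(i,j)$ with $i\ne j$, and $n=N(N-1)$. An *array* $B=(B_t)$ is a sequence of $N\times N$ matrices with zero diagonal. It is *centred* if the entries of each $B_t$ sum to zero. Inner products $\langle\cdot,\cdot\rangle$ and Frobenius norms of arrays are sums over links and periods.

## 2. Related literature

Our model extends the network autoregression of Zhu et al. (2017), and the problem is the one posed by BCM. Gupta and Robinson (2015) allow a number of weight matrices that grows slowly with the sample. Lam and Souza (2020) and Higgins and Martellosio (2023) select among weight matrices by penalization, and Chernozhukov, Huang and Wang (2021) allow sparse deviations from an observed network. Lyu et al. (2026) study the effects of groups of edges, and Estrada et al. (2026) use an exogenous layer for identification. To our knowledge, no existing result for network autoregressions gives inference on unrestricted layer effects with $m>NT$.

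Our paper is also related to regression without sparsity. Mikusheva and Sølvsten (2023) correct the bias caused by feedback when the number of regressors is a fraction of the sample size. With more regressors than independent observations, knowledge of the design covariance is decisive: see Bradic, Fan and Zhu (2022), and Lu (2026) for the case of unknown covariance. The closest idea is that of Huang and Janson (2020), who condition on a sufficient statistic of a parametric covariate model and enlarge the feasible dimension with unlabelled observations. Here the links act as unlabelled observations. We need no model for their distribution, and they feed back into the regressors.

Randomness of assignment is also the basis of inference in Borusyak and Hull (2023), and regression across dyads is a standard tool (Krackhardt, 1988). Our proofs borrow two devices. Sequential Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011). The Lindeberg method for exchangeable vectors is due to Chatterjee (2006). Universality results for random matrix iterations, such as Bayati, Lelarge and Montanari (2015), concern limits of empirical averages. We need universality of their fluctuations, under sampling without replacement.

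## 3. Model

We consider the more general equation

$$
y_t=(X_t+K_t)y_{t-1}+\nu_t,\qquad X_t=\sum_{k=1}^mb_kW_{k,t},\qquad t=-T_0+1,\dots,T. \tag{3.1}
$$

We observe $y_0,\dots,y_T$ and the layers for $t\ge1$. The $T_0\ge0$ pre-sample periods are unobserved.

The matrices $K_t$ and the vectors $\nu_t$ are unknown nuisance terms. The former can contain node-specific momentum and omitted networks. The latter can contain fixed effects, node factors of any number and strength, and serially correlated noise. We take the layers to be centred. This loses no generality, since their period means can be moved into $K_t$.

The parameter of interest is $\theta=a'b$ for a given vector $a$. The leading case is the effect $b_k$ of one layer.

## 4. Estimation

**Outcome residuals.** Let $x_t$ be the residual from regressing the $N$-vector $y_t$ on $\iota,y_0,\dots,y_{t-1}$, so that $x_0=M_0y_0$. Define

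$$
\widehat A_t=\frac{N\,x_tx_{t-1}'}{\|x_{t-1}\|^2},\qquad \kappa_t=\frac{\|x_t\|}{\|x_{t-1}\|}.
$$

**Layer effects.** We use the periods $T_1,\dots,T$, where $T_1=1$ unless a burn-in is wanted, and write $T'=T-T_1+1$. Let $\mathbf W$ be the $nT'\times m$ matrix whose columns are the layers. Stack the off-diagonal entries of the $\widehat A_t$ in the same way, and set

$$
\widehat b=(\mathbf W'\mathbf W)^{+}\mathbf W'\widehat A,\qquad \widehat\theta=a'\widehat b,
$$

where $+$ denotes the Moore–Penrose inverse.

Suppose that $a\ne0$ lies in the row space of $\mathbf W$. Define the *weight array* $Z=\mathbf W(\mathbf W'\mathbf W)^+a$, with $Z_t=0$ for $t<T_1$. Then

$$
\theta=\sum_t\theta_t,\quad \theta_t=\langle Z_t,X_t\rangle,\qquad
\widehat\theta=\sum_t\widehat\theta_t,\quad \widehat\theta_t=\frac{N\,x_t'Z_tx_{t-1}}{\|x_{t-1}\|^2}, \tag{4.1}
$$

and $\|Z\|_F^2=a'(\mathbf W'\mathbf W)^+a$.

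**Standard errors.** We use

$$
\widehat s^{\,2}=\sum_t\kappa_t^2\|Z_t\|_F^2+\frac1N\sum_t\widehat\theta_t^{\,2}. \tag{4.2}
$$

The intuition is as follows. The weight $X_t(i,j)$ enters the product $x_{it}x_{j,t-1}$ multiplied by $y_{j,t-1}x_{j,t-1}$, whose average over $j$ is $\|x_{t-1}\|^2/N$. An earlier weight $X_s(i,j)$ enters multiplied by $y_{j,s-1}x_{j,t-1}$, whose average is zero by construction.

## 5. Theory

### 5.1 Assumptions

All quantities may depend on $N$, and $N\to\infty$. Fix sequences $\Lambda\ge\log^2N$ and $\delta\ge N^{-1/2}$. Let $C_0$ be the absolute constant in Lemma B.1.

**Assumption 1 (Random placement of links).** The $n$ link histories $(W_{k,t}(e))_{k,t}$ are a fixed collection of vectors, assigned to the links by a uniformly random bijection. The quantities $b$, $K_t$, $\nu_t$ and $y_{-T_0}$ are non-random.

If link histories are i.i.d., or exchangeable, given the other quantities, then Assumption 1 holds after conditioning on those quantities and on the unordered collection of histories. The simulation design of BCM is an example. Dependence across layers and over time is unrestricted. Notice that $\mathbf W'\mathbf W$ and the $\theta_t$ are non-random.

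**Assumption 2 (Size).**

1. $T+T_0\le\Lambda$, $\|y_{-T_0}\|_\infty\le\Lambda$ and $\|\nu_t\|_\infty\le\Lambda$.
2. $|X_t(e)|\le\delta$ and $|Z_t(e)|\le\delta\|Z\|_F/\sqrt N$ for all $e,t$.
3. For all $s\le t$,
$$
\|K_t\cdots K_s\|_\infty\le\Lambda,\qquad \prod_{u=s}^t\Big(\|K_u\|+C_0\frac{\|X_u\|_F}{\sqrt N}\Big)\le\Lambda .
$$

Part 2 says that no single link dominates. A network with about $d$ links per node and weights of order $d^{-1/2}$ has $\delta\asymp d^{-1/2}$. Part 3 covers both stable systems and possibly explosive systems over a fixed horizon. The vector $b$ is restricted only through the aggregate $X$.

**Assumption 3 (Rank).** Let $Y=(\iota,y_0,\dots,y_T)$. With probability tending to one, the smallest eigenvalue of $Y'Y/N$ is at least $1/\Lambda$.

This condition and the bound on $Z$ concern observed quantities.

**Assumption 4 (Initial condition).** Let $Z_t^{\parallel}$ be the projection of $Z_t$ on the span of $\{X_s:s\le0\}$. Then $\|Z^\parallel\|_F\le\delta\|Z\|_F/\sqrt N$.

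Assumption 4 is void when $T_0=0$. Proposition 5.1 verifies it when the variation specific to a layer has finite memory. Proposition 5.2 removes it for stable systems with independent shocks, including those with networks that never change.

### 5.2 Asymptotic properties of the layer effects

**Theorem 5.1 (CLT for any number of layers).** *There is an absolute constant $C_*$ such that the following holds. Under Assumptions 1–4, if $\Lambda^{C_*}\delta\to0$, then*

$$
\frac{\widehat\theta-\theta}{\widehat s}\ \xrightarrow{d}\ \mathcal N(0,1),
\qquad
\widehat s^{\,2}\le\{2+o_p(1)\}\sum_t\kappa_t^2\|Z_t\|_F^2 .
$$

The condition $\Lambda^{C_*}\delta\to0$ is maintained from now on. With fixed $T$, it allows degrees that are a power of $\log N$. With degrees that are a power of $N$, it allows $T$ to be a small power of $N$. The theorem holds along every sequence satisfying the assumptions, so it is uniform in $m$, $b$ and the nuisance terms.

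The next result shows how many layers this permits.

**Proposition 5.1 (Rate with order $N^2T$ layers).** *Let the link histories be i.i.d., let $T+T_0\le\Lambda$, and fix $c\in(0,1)$. Suppose that, in the periods used and before centring, layer $k$ is a fixed linear combination of the other layers plus an array $R$. Let $R$ be independent of the other layers and of all pre-sample layers. Let its entries have mean zero and be bounded by $\delta$, and let the covariance matrix of $(R_t(e))_t$ have eigenvalues in $[c/N,1/(cN)]$.*

*If $m\le(1-c)N^2T'$ and $\theta=b_k$, then, with probability tending to one,*

$$
\|Z\|_F\asymp(NT')^{-1/2},
$$

*and the conditions on $Z$ in Assumptions 2 and 4 hold with $\Lambda\delta$ in place of $\delta$.*

In particular, a single transition with $N$ outcomes supports $\sqrt N$-inference on one layer while controlling for order $N^2$ others.

**Proposition 5.2 (Stable systems with an unobserved past).** *Let $y_{-T_0}$ and the $\nu_t$ be random and independent of the placement. Suppose that their entries are independent, with mean zero, variances at least $c$ and fourth moments at most $1/c$, for a fixed $c>0$. Let Assumptions 1 and 2 hold conditionally on them, with probability tending to one. If*

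$$
\|K_t\|+C_0\|X_t\|_F/\sqrt N\le1-c\quad\text{for all }t,\qquad T_1\ge1+\log^2N,
$$

*then Theorem 5.1 holds without Assumptions 3 and 4.*

### 5.3 Efficiency

**Theorem 5.2 (Identification and lower bound).** *Let $T_0=0$ and $T_1=1$, and let Assumption 1 hold.*

1. *If $a$ is not in the row space of $\mathbf W$, then $\theta$ is not identified. In particular, some layer effect is not identified when $m>(n-1)T$.*
2. *Otherwise, suppose that $T\le\Lambda$ and that $Z$ satisfies Assumption 2. Consider the submodel with $K_t=0$, with $y_0,\nu_1,\dots,\nu_T$ independent $\mathcal N(0,I_N)$, and with $b=\vartheta(\mathbf W'\mathbf W)^+a/\|Z\|_F$ for a scalar $\vartheta$. For every estimator $\widetilde\theta$ and every $z>0$,*
$$
\lim_{H\to\infty}\limsup_{N\to\infty}\inf_{|\vartheta|\le H}
P_\vartheta\big(|\widetilde\theta-\theta|\le z\|Z\|_F\big)\le P\big(|\mathcal N(0,1)|\le z\big).
$$
*In this submodel, $\widehat s/\|Z\|_F\xrightarrow{p}1$, so $\widehat\theta$ attains the bound.*

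Three comments follow. First, the bound $\|Z\|_F$ applies even to a researcher who knows everything except one scalar. Our standard error is at most $\{\sqrt2+o_p(1)\}\max_t\kappa_t$ times this bound, with all $m$ coefficients and all nuisance terms unknown.

Second, $\kappa_t$ is a ratio of successive cross-sectional prediction errors. It is at most one when $(y_s'M_0y_t)_{s,t}$ is a Toeplitz matrix, which is the sample version of stationarity.

Third, the factor $\sqrt2$ comes from the second sum in (4.2). That sum is negligible when $\sum_t\theta_t^2/N$ is small relative to the first. In that case, with stationary outcomes, the other layers cost nothing beyond the collinearity already recorded in $\|Z\|_F$.

### 5.4 Latent network factors

We now give the layers the factor structure of BCM,

$$
W_{k,t}=\sum_{j=1}^rU_{kj}F_{j,t}+E_{k,t},\qquad\text{that is,}\qquad \mathbf W=\mathbf FU'+\mathbf E .
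$$

All arrays are centred and $U$ has rank $r$. The factors are non-random, and only the idiosyncratic layers $E_k$ are placed at random. We still regress on the observed layers, without estimating $r$, $U$ or $F$.

Put $\beta=U'b$. Equation (3.1) holds with $X_t=\sum_kb_kE_{k,t}$, once $\sum_j\beta_jF_{j,t}$ is included in $K_t$. Let $P$ be the projection on $\{\mathbf Ev:U'v=0\}$, and let $Z^0=PZ$.

**Assumption 5 (Network factors).** With probability tending to one, $\mathbf W$ has full column rank and the following bounds hold.

1. $r\le\Lambda$, $\|\beta\|\le\Lambda$, $|F_{j,t}(e)|\le\Lambda/\sqrt N$ and $\|U'(\mathbf W'\mathbf W)^{-1}U\|\le\Lambda/N$.
2. $\|U^+\mathbf E'\|\le\Lambda\sqrt{N/m}$ and $\|U^+a\|\le\Lambda\sqrt{N/m}\,\|Z^0\|_F$.
3. $\phi\sqrt{N/m}\le\delta$, where $\phi=1+\max_{j,t}\|M_0F_{j,t}M_0\|$.

Here the layers are scaled so that their entries have mean square of order $1/N$. Part 1 requires the factors to be distinguishable from the idiosyncratic layers. Part 2 is the usual pervasiveness condition: averaging $m$ layers reduces idiosyncratic noise by $m^{-1/2}$.

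Sender and receiver effects contribute negligibly to $\phi$. For bounded $\phi$, part 3 is the condition $N/m\to0$ of BCM, up to powers of $\Lambda$. It excludes factors dominated by other low-rank components.

**Theorem 5.3 (CLT with latent network factors).** *Let Assumptions 1–4 hold with $E_k$ and $Z^0$ in place of $W_k$ and $Z$, and let Assumption 5 hold. Then $(\widehat\theta-\theta)/\widehat s\xrightarrow{d}\mathcal N(0,1)$, where $\widehat\theta$ and $\widehat s$ are computed from the observed layers.*

The idiosyncratic layers, which the FNAR discards, are thus what identifies the individual channels.

## 6. Conclusions

We have shown that, with exchangeable links, the effect of a single layer can be estimated at the optimal rate with order $N$ times more layers than outcome observations. The coefficients need be neither sparse nor of factor form, and the node shocks need no model.

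Three questions remain open. The first is the extension to long panels. The second is reciprocity, for which the third-derivative bound in Lemma B.2 fails. The third is finite-sample accuracy, which we have not studied numerically.

## Appendix A. Proofs of the main results

Rescale $a$ so that $\|Z\|_F^2=N$. In the proof of Theorem 5.3, apply this to $Z^0$ instead.

We write $x\prec z$, or $x=O_\prec(z)$, if $|x|\le\Lambda^Cz$ for an absolute constant $C$ and all large $N$. For random quantities, such bounds hold with probability tending to one. "With overwhelming probability" means that the failure probability is smaller than every power of $1/N$. Only finitely many exponents $C$ occur, and $C_*$ is chosen large enough that $\Lambda^C\delta^{1/4}\to0$ for all of them.

Put $A_t=K_t+X_t$, $G_{ts}=A_t\cdots A_{s+1}$ and $G_{tt}=I$. Let $J$ be the vector of all the numbers

$$
N^{-1/2}\,y'B\tilde y,\qquad y,\tilde y\in\mathcal Y:=\{\iota,y_{-T_0},\dots,y_T\},\quad B\in\mathcal B:=\{I\}\cup\{Z_t,Z_t':1\le t\le T\}.
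$$

Let $\xi_e=(Z_t(e),X_t(e))_t$ and $\Sigma=n^{-1}\sum_e\xi_e\xi_e'$. The $\xi_e$ are a fixed zero-sum collection, placed at random, with $\|\xi_e\|_\infty\le\delta$ and $\|\Sigma\|\prec1/N$. Both $\xi_e$ and $J$ have dimension $O_\prec(1)$.

The *Gaussian model* is defined as follows. Draw independent $\mathcal N(0,\Sigma)$ vectors for all $N^2$ entries, and call the resulting matrices $\Gamma=(\Gamma_t^Z,\Gamma_t^X)_t$. Subtract from each matrix the mean of its entries, and use the results in place of $Z_t$ and $X_t$. The constants $\theta_t$ and $\|Z_t\|_F$ keep their original values.

### A.1 Proof of Theorem 5.1

*Reduction to the Gaussian model.* By Lemma B.3, the two models can be coupled so that $Y'Y/N$ and $Y'Z_tY/N$ differ between them by $O_\prec(\delta^{1/4}N^{-1/2})$. These matrices are $O_\prec(1)$ by Lemma B.1. Hence Assumption 3 holds in the Gaussian model with $2\Lambda$ in place of $\Lambda$.

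We have $x_t=Y\alpha_t$, where $\alpha_t$ is obtained by inverting a principal submatrix of $Y'Y/N$. Thus $\widehat\theta_t/N$ and $\kappa_t$ are functions of the above matrices with Lipschitz constants $O_\prec(1)$. Between the two models, $\widehat\theta$ therefore differs by $O_\prec(\delta^{1/4}\sqrt N)$, and each sum in (4.2) differs by $O_\prec(\sqrt N)$. Since $N\prec\sum_t\kappa_t^2\|Z_t\|_F^2$, it suffices to prove the theorem in the Gaussian model.

*The martingale.* Regress each entry vector of $\Gamma$ on its pre-sample coordinates $(\Gamma_s^X)_{s\le0}$, using the covariance $\Sigma$. This gives $\Gamma=\Gamma^\parallel+\Gamma^\perp$, where $\Gamma^\perp$ is independent of the pre-sample matrices. For a given $t$, let $\sigma_{zz},\sigma_{zx},\sigma_{xx}$ be the entrywise variances and covariance of $(\Gamma_t^{Z\perp},\Gamma_t^{X\perp})$. Assumption 4, the standard norm bound for a Gaussian matrix, and Cauchy–Schwarz give

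$$
\|\Gamma_t^{Z\parallel}\|\prec\delta N^{-1/2},\qquad
n\sigma_{zx}-\theta_t\prec\delta\sqrt N,\qquad
n\sigma_{zz}-\|Z_t\|_F^2\prec1. \tag{A.1}
$$

Let $q_t=x_t/\|x_t\|$. If $x_t=0$, take a measurable unit vector orthogonal to $\iota,q_0,\dots,q_{t-1}$. Let $\mathcal F_0$ be generated by the pre-sample matrices and by $\Gamma^\perp\iota$. Obtain $\mathcal F_t$ from $\mathcal F_{t-1}$ by adjoining $\Gamma^\perp q_{t-1}$. Here we reveal these products for the matrices of *all* dates.

Since $y_{t-1}$ lies in the span of $\iota,q_0,\dots,q_{t-1}$, induction shows that $y_t$ is $\mathcal F_t$-measurable. The vector $q_{t-1}$ is $\mathcal F_{t-1}$-measurable and orthogonal to all directions revealed before. Conditionally on $\mathcal F_{t-1}$, the vectors

$$
g_t=\Gamma_t^{Z\perp}q_{t-1},\qquad h_t=\Gamma_t^{X\perp}q_{t-1}
$$

therefore consist of $N$ independent centred Gaussian pairs with second moments $\sigma_{zz},\sigma_{zx},\sigma_{xx}$.

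Let $M_t$ project off $\iota,q_0,\dots,q_{t-1}$. Its rank is $d_t=N-t-1$. By (3.1), when $x_0,\dots,x_{t-1}$ are nonzero,

$$
x_t/\|x_{t-1}\|=p_t+M_th_t, \tag{A.2}
$$

where $p_t$ is $\mathcal F_{t-1}$-measurable and lies in the range of $M_t$. Also $\|p_t\|\le\kappa_t+\|h_t\|\prec1$. Equations (4.1), (A.1) and (A.2) give

$$
\widehat\theta_t-\theta_t=D_t+O_\prec(\delta\sqrt N),\qquad
D_t=N\{g_t'p_t+g_t'M_th_t-d_t\sigma_{zx}\}. \tag{A.3}
$$

Set $D_t=0$ on the predictable event that $p_t$ is undefined or violates its bound. This changes nothing with probability tending to one.

Choose a predictable orthonormal basis of the range of $M_t$ in which $p_t$ has equal coordinates. In this basis, $D_t$ is a sum of $d_t$ conditionally independent centred variables, each with fourth moment $O_\prec(1)$. Its conditional variance is

$$
V_t=N^2\sigma_{zz}\big(\|p_t\|^2+d_t\sigma_{xx}\big)+N^2d_t\sigma_{zx}^2. \tag{A.4}
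$$

*The variance.* By (A.2), $\kappa_t^2=\|p_t\|^2+d_t\sigma_{xx}+O_\prec(N^{-1/2})$. By (A.3), $\widehat\theta_t-\theta_t\prec\sqrt N$, and $\theta_t\prec N$ by Cauchy–Schwarz. Using (A.1), the two terms of (A.4) therefore equal $\kappa_t^2\|Z_t\|_F^2$ and $\widehat\theta_t^{\,2}/N$, respectively, up to $O_\prec(\sqrt N)$. Hence $\sum_tV_t/\widehat s^{\,2}\xrightarrow{p}1$. The second term of (A.4) is at most the first, which proves the bound on $\widehat s^{\,2}$.

It remains to show that the variance is asymptotically non-random. The paths generated by two sets of matrices satisfy

$$
y_t-\tilde y_t=\sum_{s\le t}G_{ts}(X_s-\widetilde X_s)\tilde y_{s-1}. \tag{A.5}
$$

Consider the set on which all $\|G_{ts}\|\prec1$. It has probability tending to one by Lemma B.3. On it, (A.5) shows that each entry of $Y'Y/N$ is a Lipschitz function of the standard normal variables generating $\Gamma$, with constant $O_\prec(N^{-1/2})$. Extend this function to the whole space with the same constant and apply Gaussian concentration. Then $Y'Y/N$ is within $O_\prec(N^{-1/2})$ of a non-random matrix.

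Consequently, $\sum_tV_t=v+O_\prec(\sqrt N)$ for a non-random $v$ with $N\prec v$. The conditional fourth moments of all the summands add up to $O_\prec(N)=o(v^2)$. The martingale CLT under Lyapunov's condition (Hall and Heyde, 1980, Corollary 3.1) gives $\sum_tD_t/\sqrt v\xrightarrow{d}\mathcal N(0,1)$. Together with (A.3), this proves the theorem. ∎

### A.2 Proof of Proposition 5.1

Condition on the other layers and on the pre-sample layers. Let $M$ project off the other layers and the period dummies. Its rank is at least $cN^2T'/2$ for large $N$, and $Z=MR/\|MR\|_F^2$ before rescaling.

The eigenvalue bounds give $E\|MR\|_F^2\asymp NT'$. The function $R\mapsto\|MR\|_F$ is convex and 1-Lipschitz, and each link history ranges over a set of diameter at most $2\delta\sqrt{T'}$. By the Efron–Stein inequality, its variance is at most $4\delta^2T'$. Hence $\|MR\|_F^2\asymp NT'$ with probability tending to one.

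Each entry of $MR$ is a sum of independent centred terms bounded by $\delta\sqrt{T'}$, with total variance at most $1/(cN)$. Bernstein's inequality bounds all entries by $O(\delta\sqrt{T'}\log N)$, which gives the condition in Assumption 2.

Finally, the projection in Assumption 4 has rank at most $T'T_0$. Thus $E\|(MR)^\parallel\|_F^2\le T'T_0/(cN)$, and Markov's inequality gives the remaining condition. ∎

### A.3 Proof of Proposition 5.2

By Lemma B.1, $\|A_t\|\le1-c/2$ and $\|Z_t\|\prec1$ with probability tending to one. Condition on such a placement. For $u,v\ge-T_0$, put

$$
C_{uv}=y_u'M_0y_v/N,\qquad L^t_{uv}=y_u'M_0Z_tM_0y_v/N .
$$

These are quadratic forms in independent shocks. By Chebyshev's inequality, they are within $O_\prec(N^{-1/2})$ of their means $\bar C_{uv}$ and $\bar L^t_{uv}$. Summing geometric series gives $|\bar C_{uv}|=O((1-c/2)^{|u-v|})$ and $\bar L^t_{uv}\prec(1-c/2)^{|u-v|}$.

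For a vector $\alpha$, the matrices $B_s=M_0\sum_{u\ge s}\alpha_uG_{us}$ satisfy $B_s-B_{s+1}A_{s+1}=\alpha_sM_0$. Hence

$$
\alpha'\bar C\alpha\ge\frac cN\sum_s\|B_s\|_F^2\ge\frac c8\|\alpha\|^2 .
$$

Also $\iota'y_u/N\prec N^{-1/2}$, so Assumption 3 holds for the whole path.

Let $x_t^*$ be the residual of $y_t$ on $\iota$ and all earlier outcomes, including the unobserved ones. Theorem 5.1, with the time origin moved to $-T_0$, applies conditionally on the shocks to the estimator based on $x_t^*$. It remains to compare $x_t$ with $x_t^*$.

Conjugating a principal submatrix of $\bar C$ by $\mathrm{diag}(e^{\pm\varepsilon u})$ changes it by $O(\varepsilon)$ in norm. Taking a small fixed $\varepsilon$ shows that its inverse has exponentially decaying entries, uniformly over submatrices. Thus, for some fixed $c_1>0$, the coefficient of $M_0y_v$ in either $x_t$ or $x_t^*$ is $O_\prec(e^{-c_1|t-v|}+N^{-1/2})$.

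Write $\alpha_v^*$ for the coefficients of $x_t^*$. Let $\tilde y_u$ be the residual of $y_u$ on $\iota,y_0,\dots,y_{t-1}$. Then

$$
x_t^*-x_t=\sum_{u<0}\alpha_u^*\tilde y_u .
$$

For $t\ge\log^2N$ and $u<0$, we have $\alpha_u^*\prec N^{-1/2}$. After reducing $c_1$ if necessary, the coefficient of $M_0y_v$ in $\tilde y_u$ is $O_\prec(e^{-c_1\max(v,0)}+N^{-1/2})$.

The decay of $\bar L^t$ now shows that the product through $Z_t$ of $\tilde y_u$ with any residual of date at least $\log^2N$ is $O_\prec(\sqrt N)$. Replacing $x$ by $x^*$ therefore changes $x_t'Z_tx_{t-1}$ by $O_\prec(1)$. Likewise, $\|x_t\|^2-\|x_t^*\|^2=\|x_t-x_t^*\|^2\prec1$. So $\widehat\theta$ and $\widehat s^{\,2}$ change by $O_\prec(1)$, which is negligible. ∎

### A.4 Proof of Theorem 5.2

For part 1, choose $v$ with $\mathbf Wv=0$ and $a'v\ne0$. Then $b$ and $b+v$ generate the same data. Centred arrays span at most $(n-1)T$ dimensions.

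For part 2, $X=\vartheta Z/\sqrt N$ and $\theta=\vartheta\sqrt N$. The law of the placement does not depend on $\vartheta$. The log-likelihood ratio against $\vartheta=0$ is therefore $\vartheta S-\vartheta^2Q/2$, where

$$
S=N^{-1/2}\sum_ty_t'Z_ty_{t-1},\qquad Q=N^{-1}\sum_t\|Z_ty_{t-1}\|^2 .
$$

Condition on a placement with $\|Z_t\|\prec1$, as Lemma B.1 permits. Under $\vartheta=0$, $Q$ has mean one and variance $O_\prec(1/N)$. The variable $S$ is a centred Gaussian quadratic form with variance one, whose matrix has norm tending to zero. Hence $S\xrightarrow{d}\mathcal N(0,1)$.

The submodel is thus locally asymptotically normal with unit information. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11 and Chapter 9), with loss $1\{|x|>z\}$, gives the bound.

For bounded $\vartheta$, we have $\|X_t\|\prec N^{-1/2}$, so $Y'Y/N=I+O_\prec(N^{-1/2})$. Hence $\kappa_t\to1$ uniformly in probability. Also $\widehat\theta_t\prec\sqrt N$, and so $\widehat s^{\,2}/N\xrightarrow{p}1$. ∎

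### A.5 Proof of Theorem 5.3

Put $\bar{\mathbf E}=\mathbf EU^{+\prime}$ and $\widetilde{\mathbf F}=\mathbf WU^{+\prime}=\mathbf F+\bar{\mathbf E}$. If $U'v=0$, then

$$
\langle Z^0,\mathbf Ev\rangle=\langle Z,\mathbf Wv\rangle=a'v. \tag{A.6}
$$

Thus $Z^0=\mathbf Ev_0$, where $v_0$ depends only on $a$, $U$ and the non-random matrix $\mathbf E'\mathbf E$. Theorem 5.1 applies to $\langle Z^0,\widehat A\rangle$ as an estimator of $\langle Z^0,X\rangle$.

By (A.6), $a-\mathbf E'Z^0=U\Delta$, where $\Delta=U^+a-\bar{\mathbf E}'Z^0$. Assumption 5 gives $\|\Delta\|\prec N/\sqrt m$. Hence

$$
\theta-\langle Z^0,X\rangle=\Delta'\beta\prec\delta\sqrt N .
$$

By partitioned regression,

$$
Z-Z^0=(I-P)\widetilde{\mathbf F}\gamma,\qquad
\gamma=U'(\mathbf W'\mathbf W)^{-1}U\,(\Delta-\mathbf F'Z^0).
$$

Under random placement, $E\langle F_j,Z^0\rangle^2\le\|F_j\|_F^2\|Z^0\|_F^2/(n-1)\prec1$. Since $m\le nT$, it follows that $\|\gamma\|\prec m^{-1/2}$ and $\|Z-Z^0\|_F\prec\delta$.

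We claim that

$$
x_t'\big\{(I-P)\widetilde F_j\big\}_t\,x_{t-1}\prec\phi N. \tag{A.7}
$$

Given (A.7), replacing $Z^0$ by $Z$ changes each $\widehat\theta_t$ by $O_\prec(\phi N/\sqrt m)=O_\prec(\delta\sqrt N)$. It changes $\widehat s^{\,2}$ by $O_\prec(\sqrt N)$. The theorem follows.

To prove (A.7), write

$$
(I-P)\widetilde F_j=(I-P)\bar E_j+(I-E[P])F_j-(P-E[P])F_j .
$$

The first term has Frobenius norm $O_\prec(\sqrt{N/m})$ and contributes $O_\prec(N)$.

The operator $E[P]$ commutes with all link permutations. On centred arrays, it therefore acts only on the time index, through a matrix of norm at most one. Since $x_t\perp\iota$, the second term contributes $O_\prec(\phi N)$.

For the third term, $\|x_t\|_\infty\prec1$ by Lemma B.1 and Assumption 3. By bilinearity, it suffices to bound $\langle(P-E[P])F_j,H\rangle$ over arrays $H$ that vanish except in one period, where they equal the off-diagonal part of $uv'$ with $u,v\in\{\pm1\}^N$.

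We use the following consequence of the modified logarithmic Sobolev inequality for random transpositions (Bobkov and Tetali, 2006). If a function $f$ of a permutation of $n$ objects satisfies $n^{-1}\sum_\tau\{f(\tau\pi)-f(\pi)\}^2\le\sigma^2$ for all $\pi$, where $\tau$ ranges over transpositions, then

$$
P(|f-Ef|>z)\le2\exp(-c_2z^2/\sigma^2)
$$

for an absolute constant $c_2>0$.

Here $f(\pi)=\langle P_0\pi F_j,\pi H\rangle$ for a fixed projection $P_0$. Transposing links $e$ and $e'$ changes $f$ by

$$
O_\prec\Big(N^{-1/2}+\sum_{l\in\{e,e'\}}\big\{N^{-1/2}\|(P_0\pi H)(l)\|+\|(P_0\pi F_j)(l)\|\big\}\Big).
$$

So we may take $\sigma^2\prec n/N+\|H\|_F^2/N+\|F_j\|_F^2\prec N$. A union bound over the at most $rT4^N$ choices gives deviations $O_\prec(N)$. This proves (A.7). ∎

## Appendix B. Auxiliary lemmata

Call a pair of arrays $(Z,X)$ *regular at level $R$* if $\|Z_t\|$, $\|G_{ts}\|$ and $\|y\|_\infty$ are at most $R$, for all $s\le t$ and all $y\in\mathcal Y$. Here the path is generated by (3.1) with that $X$.

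**Lemma B.1.** *Place a fixed zero-sum collection of link vectors uniformly at random, and suppose that its coordinates are $O_\prec(\delta)$.*

1. *There is an absolute constant $C_0\ge1$ such that each resulting matrix $B$ satisfies*
$$
\|B\|\le\tfrac12C_0\|B\|_F/\sqrt N+O_\prec(\delta)
$$
*with overwhelming probability.*
2. *Let Assumption 2 hold. Suppose that the resulting matrices replace $Z_t$ and $X_t$, and have at most twice their Frobenius norms. Then they are regular at some level $R\prec1$ with overwhelming probability.*

*Proof.* We first compare sampling with and without replacement. Draw a uniformly random map $\psi$ from $\{1,\dots,n\}$ to itself. For each value taken, select one of its preimages uniformly. Let $\pi$ agree with $\psi$ on the selected points, and complete it uniformly to a bijection.

By symmetry, $\pi$ is uniform. Given $\pi$, the value $\psi(e)$ equals $\pi(e)$ with probability $1-(1-1/n)^n$, and is otherwise uniform on the remaining values. For a zero-sum collection and $n\ge4$, this gives

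$$
E[\xi_{\psi(e)}\mid\pi]=c_n\xi_{\pi(e)},\qquad 1/2\le c_n\le1 .
$$

By Jensen's inequality, moment bounds for norms and exponential moment bounds for linear statistics pass from sampling with replacement to permutations, with a factor of at most two in scale.

For part 1, an $N\times N$ matrix $\widetilde B$ with independent centred entries, of variance at most $\sigma^2$ and bounded by $\delta'$, satisfies

$$
(E\|\widetilde B\|^p)^{1/p}\le C\big(\sigma\sqrt N+\delta'\sqrt{p+\log N}\big)
$$

(Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Take $p=\log^2N$ and apply Markov's inequality.

For part 2, part 1 gives $\|Z_t\|\prec1$. It also bounds $\|K_u\|+\|X_u\|$ by the $u$-th factor in Assumption 2 plus some $\delta'\prec\delta$. Expanding the product gives $\|G_{ts}\|\le\Lambda(1+\Lambda\delta')^\Lambda\le2\Lambda$. Hence $\|y_t\|\prec\sqrt N$.

Let $y^{(i)}$ be the path obtained by deleting row $i$ of every $X_t$. Deletion does not increase $\|X_t\|$, so $\|y_t^{(i)}\|\prec\sqrt N$. Given the other rows, $y^{(i)}$ is fixed and the link vectors in row $i$ are uniformly permuted. Each row of $X_t$ has norm $O_\prec(1)$, and its sum is $O_\prec(1)$ by Bernstein's inequality. A second application of Bernstein's inequality, within the centred row, gives

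$$
(X_ty^{(i)}_{t-1})_i\prec1+\delta\|y^{(i)}_{t-1}\|_\infty
$$

with overwhelming probability.

Let $\mu$ be the largest absolute value of the left side over $i,t$, and let $\bar y=\max_t\|y_t\|_\infty$. By (A.5), $\|y_t-y_t^{(i)}\|\prec\mu$. Thus $\mu\prec1+\delta(\bar y+\mu)$ and $\|X_ty_{t-1}\|_\infty\prec\mu$. Solving (3.1) through the products of the $K_t$ gives $\bar y\prec1+\mu$. Since $\Lambda^C\delta\to0$, these bounds imply $\bar y\prec1$. ∎

**Lemma B.2.** *Let $S$ be a nonempty set of links, and let $V$ have entries $1/|S|$ on $S$ and zero elsewhere. For a link $(i,j)$, put $v=e_ie_j'-V$. Perturb each $Z_t$ and $X_t$ by a multiple of $v$, and collect the multipliers in a vector $\zeta$. Define*

$$
\omega=\min\{1,\sqrt{N/|S|}\}+\max_{s\le t}|G_{ts}(j,i)|+N^{-1/2}\max_w|w_i|,
$$

*where $w$ ranges over the vectors $G_{ts}'By$ with $B\in\mathcal B$ and $y\in\mathcal Y$.*

*Suppose that the arrays are regular at a level $R\prec1$ when $\zeta=0$. For $\|\zeta\|\prec\delta$, they are regular at level $2R$, and $\omega$ changes by a factor of at most two. The first and second partial derivatives of $J$ in $\zeta$ are $O_\prec(\omega)$, and the third are $O_\prec(\omega^2)$.*

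*Proof.* We work at any point that is regular at level $2R$, and omit time indices. Note that $N^{-1/2}\le\omega\prec1$. We have $\|V\|\le|S|^{-1/2}\le\omega$. The vectors of row sums and of column sums of $V$ have Euclidean norm at most $\min\{1,\sqrt{N/|S|}\}$. Therefore

$$
\|vy\|+\|v'y\|\prec1,\qquad \|vGvy\|\prec\omega,\qquad \|v'w\|+|w'vy|\prec\sqrt N\,\omega. \tag{B.1}
$$

The middle bound uses $e_ie_j'Ge_ie_j'y=G(j,i)\,y_je_i$.

Each derivative of $G$ has the form $GvG$. The first three derivatives of $y$ are thus sums of terms $Gvy$, $GvGvy$ and $GvGvGvy$. By (B.1),

$$
\|\partial G\|+\|\partial y\|\prec1,\qquad \|\partial^2y\|\prec\omega,\qquad
\partial G(j,i)\prec\omega,\qquad \|\partial w\|\prec\sqrt N\,\omega .
$$

Along a segment of length $O_\prec(\delta)$, the quantities defining regularity therefore change by $o(1)$, and so does $\log\omega$. A continuity argument proves the first two claims.

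Now differentiate $y'B\tilde y$. Suppose first that all derivatives fall on one of the two vectors. The resulting terms are $w'vy$, $w'vGvy$ and $w'vGvGvy$. By (B.1), they are $O_\prec(\sqrt N\omega)$, $O_\prec(\sqrt N\omega)$ and $O_\prec(\sqrt N\omega^2)$, respectively.

Every other term of order one or two is $O_\prec(1)$. Every other term of order three contains either $\partial^2y$ or $v\,\partial y$, multiplied by a vector of norm $O_\prec(1)$. Such a term is $O_\prec(\omega)$. Divide by $\sqrt N$ and use $N^{-1/2}\le\omega$. ∎

**Lemma B.3.** *Let Assumptions 1 and 2 hold, and let $J^\Gamma$ denote $J$ in the Gaussian model. The two models can be coupled so that $\|J-J^\Gamma\|_\infty\le3\delta^{1/4}$ with probability tending to one. In the Gaussian model, $\|G_{ts}\|\prec1$.*

*Proof. Hybrid arrays.* List the link vectors in uniformly random order as $\xi_1,\dots,\xi_n$. Assign positions to links by an independent uniform bijection $\sigma$. For $k<n$, put

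$$
v_k=e_k-\frac1{n-k}\sum_{l>k}e_l\in\mathbb R^n,\qquad
\eta_k=\xi_k-\frac1{n-k+1}\sum_{l\ge k}\xi_l .
$$

The $v_k$ are an orthogonal basis of the zero-sum vectors, and $\xi=\sum_k\eta_k\otimes v_k$. Given $\xi_1,\dots,\xi_{k-1}$, the vector $\eta_k$ has mean zero. Its covariance $\Sigma_k$ is that of the remaining items.

Let the $\gamma_k$ be independent $\mathcal N(0,\Sigma_k^*)$, with $\Sigma_k^*=\frac{n-k}{n-k+1}\Sigma$. Since $n^{-1}\sum_l\|\xi_l\|^4\prec\delta^2/N$, the variance formula for sampling without replacement gives the first of the bounds

$$
E\|\Sigma_k-\Sigma_k^*\|\prec\frac{\delta}{\sqrt{N(n-k)}},\qquad
E\|\eta_k\|^3+E\|\gamma_k\|^3\prec\frac\delta N. \tag{B.2}
$$

The second follows from $\|\eta_k\|\prec\delta$ and $\|\Sigma\|\prec1/N$.

Define

$$
H_k=\sum_{l\le k}\eta_l\otimes v_l+\sum_{l>k}\gamma_l\otimes v_l .
$$

Then $H_{n-1}$ is the original array. In $H_{k-1}$, the positions $k,\dots,n$ carry independent $\mathcal N(0,\Sigma)$ vectors, recentred at the mean of $\xi_k,\dots,\xi_n$.

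With overwhelming probability, each $H_k$ has coordinates $O_\prec(\delta)$ and Frobenius norms at most twice the original ones. Indeed, its first sum is an orthogonal projection of $\xi$, and its second sum is an orthogonal Gaussian component. Since $\sigma$ is uniform, Lemma B.1 shows that all the $H_k$ are regular at a level $R\prec1$ with overwhelming probability.

*One replacement.* Let $H^\circ$ be $H_k$ with its $k$-th term removed, and let $\mathcal R$ be the event that $H^\circ$ is regular at level $2R$. Apply Lemma B.2 with $(i,j)=\sigma(k)$ and $S=\sigma\{k+1,\dots,n\}$. It shows that $\mathcal R$ has overwhelming probability. We claim that, at $H^\circ$,

$$
E[\omega^21_{\mathcal R}\mid\xi]\prec N/(n-k). \tag{B.3}
$$

On $\mathcal R$, and on the independent event $\|\gamma_k\|\prec\delta$, the array $H_{k-1}$ is regular at level $4R$ and has a comparable value of $\omega$. It therefore suffices to prove the bound at a regular $H_{k-1}$.

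Condition on $\xi$, on the placed array $H_{k-1}$, and on the set $\sigma\{k,\dots,n\}$. The Gaussian positions are exchangeable, so $(i,j)$ is uniform on this set. Hence

$$
E|G(j,i)|^2\le\frac{\|G\|_F^2}{n-k}\prec\frac N{n-k},\qquad
\frac{Ew_i^2}{N}\le\frac{\|w\|^2}{n-k}\prec\frac N{n-k}.
$$

There are $O_\prec(1)$ such matrices and vectors, which proves (B.3).

Let $0\le\varphi\le1$ have partial derivatives of orders one to three bounded by $L\ge1$. On $\mathcal R$, expand $\varphi(J)$ around $H^\circ$, once in $\eta_k$ and once in $\gamma_k$. The complement of $\mathcal R$ and the tails of $\gamma_k$ contribute less than $L$ times any power of $1/N$. The linear terms have mean zero. By Lemma B.2, the second and third derivatives of $\varphi(J)$ are $O_\prec(L\omega)$ and $O_\prec(L\omega^2)$. Thus (B.2) and (B.3) give

$$
E\varphi(J(H_k))-E\varphi(J(H_{k-1}))
\prec L\Big\{\frac{\delta}{\sqrt{N(n-k)}}\sqrt{\frac N{n-k}}+\frac\delta N\,\frac N{n-k}\Big\}
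\prec\frac{L\delta}{n-k}.
$$

Summing over $k$ gives a total error $O_\prec(L\delta)$.

*Coupling.* For a Borel set $\mathcal D$, let $\mathcal D^\varepsilon$ be its $\varepsilon$-neighbourhood in the maximum norm. Convolve its indicator $1_{\mathcal D^\varepsilon}$ with a smooth product density supported on the cube of radius $\varepsilon$. This gives $1_{\mathcal D}\le\varphi\le1_{\mathcal D^{2\varepsilon}}$, with $L=O(\varepsilon^{-3})$. For $\varepsilon=\delta^{1/4}$,

$$
P(J\in\mathcal D)\le P\big(J(H_0)\in\mathcal D^{2\varepsilon}\big)+O_\prec(\varepsilon)
$$

uniformly in $\mathcal D$. By Strassen's (1965) theorem, there is a coupling under which $\|J-J(H_0)\|_\infty>2\varepsilon$ has probability $O_\prec(\varepsilon)$.

*The diagonal.* Realize $H_0$ as the centred off-diagonal part of $\Gamma$. Let $\bar\gamma_0$ and $\bar\gamma$ be the off-diagonal mean and the overall mean of one of the matrices. The Gaussian model adds to that matrix

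$$
\mathrm{diag}\,\Gamma+(\bar\gamma_0-\bar\gamma)\iota\iota'-\bar\gamma_0I .
$$

The first term has norm $O_\prec(N^{-1/2})$ and is independent of $H_0$. The others have norm $O_\prec(1/N)$, because $\bar\gamma_0\prec N^{-3/2}$ and $\bar\gamma_0-\bar\gamma\prec N^{-2}$. In particular, $\|G_{ts}\|\prec1$ still holds.

Expand $y'B\tilde y$ in this perturbation. The terms linear in the diagonal are, given $H_0$, centred Gaussian. Their variance is bounded by $O_\prec(1/N)$ times sums of the form $\sum_iw_i^2y_i^2$, and so is $O_\prec(1)$. All remaining terms are $O_\prec(N\cdot N^{-1})$. Hence $\|J^\Gamma-J(H_0)\|_\infty\prec N^{-1/2}$, which completes the proof. ∎
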